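# Near-Minimax Federated Forecast with a Shared Linear Extractor and Drifting Bi-Lipschitz Combiners

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized federated forecasters such as P2FMS pass the scalar output of a shared extractor, together with a local trend forecast, through a private combiner. The aim is to pool common structure without averaging away local bursts. We determine, up to logarithms, the best forecasting error of this architecture when the extractor is a bounded linear function of $d$ fixed features and each combiner is unknown, Hölder smooth, and increasing and bi-Lipschitz in the shared output. Combiners may jump and drift within known $p$-variation budgets, $1\le p\le 2$. Inputs may depend arbitrarily on the past, and noise is sub-Gaussian. For $K$ clients and $T$ slots, a polynomial-time algorithm has cumulative excess squared error $\tilde O(d+\sum_k r_k)$, where $r_k$ is an error that client $k$ cannot avoid even if it is given the true extractor. For affine combiners of total variation $V_k$, $r_k\asymp 1+T^{1/3}V_k^{2/3}$. A matching lower bound holds for $d\le K\sqrt T$. For $p=2$, a closed-form version needs only $O(d\log T)$ communication rounds, while for $T\ge d^2$ every protocol with $o(d)$ rounds has error $\Omega(Kd)$. For $p<2$, our optimal algorithm uses polynomially many rounds.**

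***Index Terms*—Traffic forecast, personalized federated learning, bursts, minimax rate, communication complexity.**

## I. Introduction

Traffic at a base station has two kinds of structure. Periodic and short-term fluctuations follow laws that are largely common to the network, so pooling data helps. Bursts are local, so pooling can erase them. Xue et al. [1] address this tension with P2FMS, whose forecasts have the form

$$\hat y=g_k\big(f(x;\omega),\,e\big).$$

Here $f$ is a shared fluctuation extractor with scalar output, $e$ is a local trend forecast, and $g_k$ is a combiner private to client $k$.

The hope behind this design is that the network pays once to learn the shared law, while each client pays only for its own combiner and bursts. The analysis in [1] does not decide whether this is possible. It assumes zero optimal loss and a Polyak–Łojasiewicz (PL) inequality, and it bounds training loss rather than error on future traffic.

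There are three obstacles.

1. The loss is nonconvex even for a linear extractor.
2. Bursts are confounded with the shared law. If a client's level jumps just as a feature switches on, the jump looks like evidence about $\omega$ and can mislead every other client. Features are computed from past traffic, so such coincidences must be expected.
3. All clients forecast simultaneously, possibly from an outdated shared model, so one shared mistake is paid $K$ times.

We show that the hope is justified for a linear extractor and increasing bi-Lipschitz combiners. Our method, Federated Inverse Fusion (FIF), needs no PL inequality, stationarity, mixing, client diversity, or special initialization. Under Assumptions 1–4 below, the contributions are:

- **An additive error bound.** FIF runs in polynomial time and has error $\tilde O(d+\sum_k r_k)$, with $r_k$ as in Table I. The shared dimension multiplies neither the number of clients nor the cost of bursts. Misspecification costs a constant multiple of its squared size.
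- **Few rounds.** For combiners of bounded 2-variation, the same bound holds with closed-form updates and $O(d\log T)$ rounds, whatever $K$ is.
- **Lower bounds.** For $d\le K\sqrt T$, the error is optimal up to logarithms, even among centralized algorithms with unlimited computation. For $T\ge d^2$, order $d$ rounds are needed to achieve error $o(Kd)$.

TABLE I: Order of the local error $r_k$ with variation budget $V_k$

| Combiner | Static | Total variation ($p=1$) | 2-variation ($p=2$) |
|---|---|---|---|
| Affine | $1$ | $1+T^{1/3}V_k^{2/3}$ | $1+\sqrt{TV_k}$ |
| Lipschitz | $\sqrt T$ | $\sqrt T+T^{3/5}V_k^{2/5}$ | $\sqrt T+T^{2/3}V_k^{1/3}$ |

## II. Related Work

The problem connects three lines of research, and our proofs borrow from each.

### A. Forecasting Under Bursts and Drift

Baby and Wang [2] obtained the rate $T^{1/3}V^{2/3}$ for one sequence of bounded variation. Linear methods cannot attain it, a phenomenon going back to Donoho and Johnstone [3]. The extension to exp-concave losses [4] lets all coordinates drift, and a power of the dimension multiplies the rate. It covers neither an unknown combiner nor several clients.

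We use known tools from this area: multi-scale dictionaries in time [5], priors with $p$-exponential tails [6], and exponential weights [7] implemented by log-concave sampling [8].

### B. Personalized Federated Learning

Global guarantees for shared representations [9], including recent sharp results [10], [11], concern fixed heads and independent samples under distributional conditions. Federated vector autoregressions [12], [13] allow dependence but have fixed linear dynamics. Federated residual learning [14] treats additive fusion online, with square-root regret.

Our synchronization rule adapts determinant-based lazy updates [15], [16] and a distributed counter [17]. Those bandit analyses use confidence sets. Here the local models keep changing between rounds, and we need an argument that does not multiply the shared and local complexities.

### C. Learning an Unknown Monotone Link

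Efficient learning of a single-index model began with the Isotron [18], [19]. Later methods give an $\tilde O(\varepsilon^{-2})$ sample bound for bi-Lipschitz links [20], online omniprediction regret $\tilde O(\sqrt T)$ [21], and swap multicalibration error $\tilde O(T^{1/3}d^{2/3})$ [22]. These results concern one task and comparators that do not change with time.

Testing a forecast through the inverse link is not new. It underlies loss outcome indistinguishability [23] and the omnigap [20]. Choosing the forecast as a root of a test function is defensive forecasting [24]. Our contribution is to control these tests jointly for many drifting combiners, at additive cost and, for $p=2$, with rare communication. We know of no published guarantee of this kind.

## III. Background and Problem

There are $K$ clients and $T\ge2$ slots. In slot $t$, client $k$ observes features $x_{k,t}\in\mathbb R^d$ and a trend forecast $e_{k,t}\in[0,1]$. The features may be any fixed transformation of closeness, period and location data. All clients issue forecasts $\hat y_{k,t}\in[0,1]$, and then each observes its traffic $y_{k,t}$.

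The reference model has a fixed vector $\omega^*$ and combiners $g_{k,t}:\mathbb R\times[0,1]\to\mathbb R$. Let $\mathcal F_t$ contain all earlier traffic, together with the inputs, combiners, forecasts and algorithmic randomness through slot $t$. Inputs and combiners may therefore react to past traffic. Write

$$\mu_{k,t}=\mathbb E[y_{k,t}\mid\mathcal F_t]=g_{k,t}(\omega^{*\top}x_{k,t},e_{k,t})+\zeta_{k,t},\tag{1}$$

where $\zeta_{k,t}$ is the misspecification. Put $\xi_{k,t}=y_{k,t}-\mu_{k,t}$ and $\Delta_{k,t}=\mu_{k,t}-\hat y_{k,t}$. A symbol with index $t$ alone denotes the vector over clients. Define

$$\mathcal E=\mathbb E\sum_{k,t}\Delta_{k,t}^2,\qquad \mathcal M=\mathbb E\sum_{k,t}\zeta_{k,t}^2.\tag{2}$$

The objective $\mathcal E$ is the expected cumulative squared forecasting loss minus that of the conditional means.

Let $h_{k,t}(\cdot,e)$ be the inverse of $g_{k,t}(\cdot,e)$. We measure bursts and drift by the $p$-variation

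$$\mathrm{Var}_p(k)=\max_{t_0<\dots<t_n}\sum_{i=1}^n\|h_{k,t_i}-h_{k,t_{i-1}}\|_\infty^p,\tag{3}$$

with the supremum norm taken over $[0,1]^2$. A path with $n$ bounded jumps at arbitrary times has $p$-variation $O(n)$.

The algorithm knows $T$, $p$, a slope ratio $\kappa$, a noise level $\sigma$, a smoothness $\beta$, and budgets $V_k$. Assumptions 1–4 specify these quantities. We write $\beta=\infty$ for affine combiners.

## IV. The FIF Framework

### A. Framework Overview

FIF learns inverse combiners. The relation $h_{k,t}(\mu,e)=\omega^\top x$ is linear in both unknowns, but it involves the unobserved mean $\mu$. FIF evaluates it at the client's own forecast. Each slot has three steps.

- Step 1. *Fusion:* Each client solves its estimated relation for the forecast.
- Step 2. *Feedback:* It records a regression example whose features depend on that forecast and whose label is the scaled forecast error.
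- Step 3. *Training:* Parameters are updated from a convex objective built on these examples.

### B. Multi-Scale Combiner Representation

Put $b=2/\beta$ and

$$\epsilon_k=\max\Big\{T^{-\frac1{2+b}},\ (V_k/T)^{\frac1{2+p+b}}\Big\},\qquad r_k=T\epsilon_k^2.\tag{4}$$

Divide $[0,1]^2$ into $\lceil\epsilon_k^{-1/\beta}\rceil^2$ equal squares. Let $B_k(v,e)\in\mathbb R^{m_k}$ be the Lagrange basis, with equispaced nodes, of the continuous piecewise polynomials of degree $\lceil\beta\rceil$ in each variable. For $\beta=\infty$, use one square and degree one. Then $\|B_k(v,e)\|\le C_\beta$ for a constant depending only on $\beta$.

Let $L=\lceil\log_2T\rceil$ and $\Gamma=C_\beta\sqrt{L+1}$. The private parameter $\theta_k$ has one block in $\mathbb R^{m_k}$ for every dyadic interval of $\{1,\dots,2^L\}$. Define $\psi_{k,t}(v)$ to equal $B_k(v,e_{k,t})/\Gamma$ on the blocks whose interval contains $t$, and zero elsewhere. Thus $\|\psi_{k,t}(v)\|\le1$.

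The block of the whole interval describes the initial combiner. We call all other coordinates *burst coordinates* and denote their index set by $\mathcal B_k$.

### C. Personalized Fusion by Inversion

Write $\Phi=(\omega,\theta_1,\dots,\theta_K)$. Given current parameters $\hat\Phi_t$, client $k$ forecasts

$$\hat y_{k,t}=\min\{v\in[0,1]:\hat\theta_k^\top\psi_{k,t}(v)\ge\hat\omega^\top x_{k,t}\},\tag{5}$$

or $1$ if this set is empty. The forecast is a nondecreasing function of the shared output, so it retains the form used in [1].

Abbreviate $\psi_{k,t}=\psi_{k,t}(\hat y_{k,t})$ and set

$$w_{k,t}(\Phi)=\omega^\top x_{k,t}-\theta_k^\top\psi_{k,t},\qquad z_{k,t}=\kappa(y_{k,t}-\hat y_{k,t}).$$

By continuity, $\hat w_{k,t}=w_{k,t}(\hat\Phi_t)$ can be negative only if $\hat y_{k,t}=0$, and positive only if $\hat y_{k,t}=1$. For $\mu_{k,t}\in[0,1]$, this gives

$$\hat w_{k,t}\,\Delta_{k,t}\le0.\tag{6}$$

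Let $\lambda=22\kappa$, $\eta=1/(2\kappa^2\sigma^2)$, $\varphi(u)=(1+u^2)^{p/2}-1$, and $\|\Phi\|_*^2=K\|\omega\|^2+\sum_k\|\theta_k\|^2$. The training objective is the convex function

$$Q_t(\Phi)=\lambda\|\Phi\|_*^2+\frac1\eta\sum_k\sum_{j\in\mathcal B_k}\varphi\Big(\frac{\theta_{k,j}}{\epsilon_k}\Big)+\sum_{s\le t}\|z_s-w_s(\Phi)\|^2.\tag{7}$$

### D. Training Mechanisms

*Gibbs training, for $1\le p\le2$.* Let $\pi_t$ have density proportional to $e^{-\eta Q_t}$, and let $\bar\Phi_t$ be the mean of $\pi_{t-1}$. Use any estimate satisfying

$$\mathbb E\|\hat\Phi_t-\bar\Phi_t\|_*^2\le1/T.\tag{8}$$

Section V-B obtains one by federated noisy gradient descent.

*Lazy training, for $p=2$.* Here $Q_t$ is quadratic. The shared parameter stays fixed between synchronizations, while each client keeps minimizing over its own parameter. An *epoch* is the stretch of slots between two synchronizations.

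**Algorithm 1:** FIF with lazy training.

*Initialize* $\bar\omega=0$ and $\bar S=\lambda KI$. For each client, set $D_k=0$, $q_k=0$ and $A_k=\lambda I+(\eta\epsilon_k^2)^{-1}\Pi_k$, where $\Pi_k$ projects onto the burst coordinates.

*In each slot, client $k$ does the following* (indices $k,t$ are suppressed):

1. Forecast by (5) with $\hat\omega=\bar\omega$ and $\hat\theta=A^{-1}(D\bar\omega-q)$. Observe $y$.
2. Compute
$$\gamma=\psi^\top A^{-1}\psi,\qquad u=\frac{x-D^\top A^{-1}\psi}{\sqrt{1+\gamma}},\qquad \tau=\frac{z-\hat w}{\sqrt{1+\gamma}}.$$
3. Add $\psi\psi^\top$ to $A$, $\psi x^\top$ to $D$, and $z\psi$ to $q$.
4. Let $\ell_k$ be the sum of $u^\top\bar S^{-1}u$ over the current epoch. Report $\lfloor\lambda K\ell_k\rfloor$ whenever it increases.

*When a slot ends with $\sum_k\lfloor\lambda K\ell_k\rfloor\ge K$, the server does the following:*

5. Collect $\sum uu^\top$ and $\sum\tau u$ over all clients and all slots of the epoch.
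6. Set $\bar S\leftarrow\bar S+\sum uu^\top$, then $\bar\omega\leftarrow\bar\omega+\bar S^{-1}\sum\tau u$. Broadcast both and start a new epoch.

## V. Further Analysis

### A. Theoretical Analysis

*Assumption 1:* We have $\mu_{k,t}\in[0,1]$. For some $\sigma>0$ and all $a\in\mathbb R^K$, $\mathbb E[e^{a^\top\xi_t}\mid\mathcal F_t]\le e^{\sigma^2\|a\|^2/2}$.

*Assumption 2:* We have $\|\omega^*\|\le1$, and $\frac1K\sum_kx_{k,t}x_{k,t}^\top\preceq I$ in every slot.

*Assumption 3:* All difference quotients of $g_{k,t}(\cdot,e)$ lie in $[1/\kappa,1]$, where $\kappa\ge1$. On $[0,1]^2$, the inverse $h_{k,t}$ has $\beta$-Hölder norm at most $H$, where $\beta\ge1$. That is, its derivatives through order $\lceil\beta\rceil-1$ are bounded by $H$, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$. For $\beta=\infty$, it is affine and bounded by $H$ on the square.

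*Assumption 4:* For some $p\in[1,2]$, $\mathbb E\,\mathrm{Var}_p(k)\le V_k\le T$ for every $k$.

Assumption 2 imposes no lower bound on any covariance. It implies

$$\|w_t(\Phi)\|^2\le2\|\Phi\|_*^2\quad\text{for all }\Phi.\tag{9}$$

Below, $C$ and $c$ are positive constants depending only on $\kappa,\sigma,\beta,H$. All four lemmas use Assumptions 1–4.

*Lemma 1:* We have $m_k\le Cr_k$. There are random vectors $\theta_k^*$ such that $\theta_k^{*\top}\psi_{k,t}(v)$ is $\mathcal F_t$-measurable and within $C\epsilon_k$ of $h_{k,t}(v,e_{k,t})$ for all $t$ and $v\in[0,1]$, and

$$\mathbb E\Big[\|\theta_k^*\|^2+\sum_{j\in\mathcal B_k}|\theta^*_{k,j}/\epsilon_k|^p\Big]\le Cr_k\log^2T.$$

Put $\Phi^*=(\omega^*,\theta_1^*,\dots,\theta_K^*)$ and $w_t^*=w_t(\Phi^*)$. Define the gain of the reference model on the recorded examples by

$$\mathcal G=\mathbb E\sum_t\big(2z_t^\top w_t^*-\|w_t^*\|^2\big).$$

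Poor forecasts force this gain to be large.

*Lemma 2:* $\mathcal G\ge\kappa\mathcal E-2\kappa^2\mathcal M-C\sum_kr_k$.

Appendix A proves Lemmas 1 and 2. The next two lemmas show that training keeps the gain small. Let

$$\mathcal C=\mathbb E\Big[\lambda\|\Phi^*\|_*^2+\frac1\eta\sum_k\sum_{j\in\mathcal B_k}\Big|\frac{\theta^*_{k,j}}{\epsilon_k}\Big|^p\Big]+\frac2\eta\Big(d+\sum_km_k\Big)\log(1+T)+6\sum_kr_k+\lambda.$$

*Lemma 3:* Gibbs training satisfies $\mathcal G\le\frac\kappa2\mathcal E+\mathcal C$.

*Lemma 4:* For $p=2$, lazy training satisfies $\mathcal G\le\frac\kappa2\mathcal E+\mathcal C$. It synchronizes at most $44\kappa d\log(1+T)$ times.

The proofs are in Appendices B and C. Together, the lemmas give the main result.

*Theorem 1:* Under Assumptions 1–4, FIF with Gibbs training satisfies

$$\mathcal E\le C\Big(d\log T+\log^2T\sum_{k=1}^Kr_k\Big)+4\kappa\mathcal M,\tag{10}$$

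where, with $b=2/\beta$,

$$r_k=\max\Big\{T^{\frac b{2+b}},\ T^{\frac{p+b}{2+p+b}}\,V_k^{\frac2{2+p+b}}\Big\}.$$

If $p=2$, lazy training also satisfies (10), using at most $44\kappa d\log(1+T)$ synchronization rounds.

*Proof:* Combine Lemma 2 with Lemma 3 or 4. Since $\mathcal E\le KT$ is finite, rearranging gives

$$\mathcal E\le2\mathcal C/\kappa+4\kappa\mathcal M+C\sum_kr_k.$$

Bound $\mathcal C$ by Lemma 1, using $K\|\omega^*\|^2\le K\le\sum_kr_k$. ∎

Two variants follow from the same proof. Dropping $\|\omega^*\|\le1$ adds at most $44K\|\omega^*\|^2$. Also, for fixed $\epsilon_k$ the estimates in Appendix A are linear in $V_k$. If only the average budget is known, every client may use it, and (10) holds with that average in place of each $V_k$.

### B. Cost Analysis

We count arithmetic operations, treating Gaussian sampling and root finding for polynomials of fixed degree as exact. The total number of parameters is $n=O(d+KT^2)$.

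Lazy training uses only linear algebra in these dimensions. In each round, a client uploads one $d\times d$ matrix and one $d$-vector. An epoch also has at most $2K$ counter messages: fewer than $K$ before its last slot, and at most $K$ in that slot.

For Gibbs training, use coordinates $(\sqrt K\omega,\theta_1,\dots,\theta_K)$ and put $U=\eta Q_{t-1}$. Since $0\le\varphi''\le2$ and $\epsilon_k^{-2}\le T$, inequality (9) gives

$$\alpha I\preceq\nabla^2U\preceq\alpha'I,\qquad \alpha=2\eta\lambda,\quad\alpha'=\alpha+2T+4\eta T.$$

Run $\Phi\leftarrow\Phi-s\nabla U(\Phi)+\sqrt{2s}\,N(0,I)$ from zero. By [25, Theorem 1], for $s\le2/(\alpha+\alpha')$ the 2-Wasserstein distance to $\pi_{t-1}$ after $i$ steps satisfies

$$W_i\le(1-\alpha s)^iW_0+1.65(\alpha'/\alpha)\sqrt{sn}.$$

Here $W_0\le\|\nabla U(0)\|/\alpha+\sqrt{n/\alpha}$. The average of $N$ independent runs has mean squared error at most $W_i^2+2(W_i^2+n/\alpha)/N$. Thus (8) is attainable in expected polynomial time. Each gradient step takes one communication round, so this mechanism uses polynomially many rounds.

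### C. Privacy Analysis

Neither mechanism transmits raw traffic or combiner parameters. Gibbs training aggregates gradients with respect to $\omega$. Lazy training aggregates the sums in line 5 and receives the counters. We do not claim differential privacy.

## VI. Optimality Evaluation

We compare Theorem 1 with the limits that apply to every forecaster. Both results are proved in Appendix D.

### A. Forecasting Error

*Theorem 2:* Let $\kappa\ge2$ and $H\ge2$. For every forecaster, even a centralized one that is told $\omega^*$, there is an instance satisfying Assumptions 1–4 with $\mathcal M=0$ and

$$\mathcal E\ge c\sum_kr_k.$$

If $\omega^*$ is unknown and $d\le K\sqrt T$, there is such an instance with $\mathcal E\ge c(d+\sum_kr_k)$.

In this range, FIF is therefore minimax optimal within a factor $O(\log^2T)$.

### B. Communication Rounds

Let $c_0=\Pr\{N(0,1)>1/\sigma\}$.

*Theorem 3:* Let $T\ge d^2$ and $H\ge1$. Consider a protocol in which clients may upload anything at any time but receive messages only from the server. Suppose that, on every instance, the expected number of slots in which the server transmits is at most $R$. Then some instance satisfying Assumptions 1–4, with $\mathcal M=0$ and a known static affine combiner, has

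$$\mathcal E\ge K(c_0d-R)/8.$$

For static affine combiners and $T\ge d^2$, the worst-case error thus falls from $\Omega(Kd)$ to $\tilde O(d+K)$ as the number of rounds rises from $c_0d/2$ to $O(d\log T)$.

## VII. Discussion

The scalar output of the extractor in [1] is essential to Theorem 1. A short reduction in the style of Daniely and Vardi [26] shows this.

Their local pseudorandom generator assumption is as follows. For every $s>1$, there is a predicate $P$ on a constant number $l$ of bits with this property: given $d^s$ random ordered $l$-tuples of distinct indices, no polynomial-time algorithm distinguishes the values of $P$ on a hidden uniform string in $\{0,1\}^d$ from random bits with advantage above $1/3$.

*Proposition 1:* Under this assumption, for every integer $s>1$ there are $c_s>0$ and a smooth $g:\mathbb R^2\to\mathbb R$, with both partial derivatives in $[1/3,2/3]$, for which the following holds. No polynomial-time forecaster achieves $\mathcal E\le c_sT$ for all large $d$ on all noiseless instances $y=g(\omega_1^\top x,\omega_2^\top x)$ with $K=1$, $T=d^s$, $\|x\|\le1$ and $\|\omega_i\|^2\le d$.

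*Proof:* Encode the tuple $(i_1,\dots,i_l)$ by the vector $x$ with entry $2^{-j}$ in position $i_j$. Let $\omega_1=-\omega_2$ be half the hidden string. Then $(\omega_1-\omega_2)^\top x$ determines the $l$ selected bits. Choose a smooth $\chi$ with $|\chi'|\le1/6$ that equals $\pm a$ at these $2^l$ points according to $P$, for a small $a>0$. Put

$$g(u_1,u_2)=\tfrac12(1+u_1+u_2)+\chi(u_1-u_2).$$

The traffic is then $\frac12\pm a$ and encodes the generator's output. If $\mathcal E\le a^2T/40$, Markov's inequality shows that at most $T/4$ bits are mispredicted with probability at least $0.9$. For random bits, that probability is $o(1)$. This contradicts the assumption. ∎

Our results have several limits. They train the last linear layer of the extractor, not a whole recurrent network. They require combiner slopes bounded away from zero and known variation budgets. For $p<2$, we have not obtained optimal error and $\tilde O(d)$ rounds with one algorithm. Lazy training still applies there, but we prove only the $p=2$ rate for it. We report no experiments.

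## VIII. Conclusion

For a shared linear extractor and smooth increasing bi-Lipschitz combiners with known variation budgets, the costs of sharing and of local bursts add, up to logarithms. This error is attainable in polynomial time on dependent, nonstationary traffic with sub-Gaussian noise, and it is minimax up to logarithms for $d\le K\sqrt T$. Under bounded 2-variation, $O(d\log T)$ rounds suffice. Whether comparably few rounds suffice for a polynomial-time algorithm under bounded total variation remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $\mathbf h_t\in\mathbb R^{m_k}$ list the values of $h_{k,t}$ at the nodes, with $\mathbf h_t=\mathbf h_T$ for $t>T$. On each square, interpolation reproduces the Taylor polynomial and has bounded operator norm. Hence $|\mathbf h_t^\top B_k-h_{k,t}|\le C\epsilon_k$. The error is zero in the affine case.

Give the whole time interval the block $\Gamma\mathbf h_1$. Give every other dyadic interval $I$, with parent $I'$, the block $\Gamma(\mathbf h_{\min I}-\mathbf h_{\min I'})$. The blocks containing $t$ telescope, so

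$$\theta_k^{*\top}\psi_{k,t}(v)=\mathbf h_t^\top B_k(v,e_{k,t}).$$

This proves measurability and the approximation bound.

At each of the $L$ levels, the nonzero blocks are increments over disjoint time intervals. Therefore

$$\mathbb E\sum_{j\in\mathcal B_k}|\theta^*_{k,j}|^p\le\Gamma^pm_kLV_k,\qquad \mathbb E\|\theta_k^*\|^2\le\Gamma^2m_k\big(H^2+(2H)^{2-p}LV_k\big).$$

Finally, $m_k\le C\epsilon_k^{-b}$ and $\epsilon_k\le1$, while (4) gives $\epsilon_k^{-b}\le r_k$ and $V_k\epsilon_k^{-p-b}\le r_k$. The stated bounds follow. ∎

*Proof of Lemma 2:* Suppress indices. By (1), $\omega^{*\top}x=h(\mu-\zeta,e)$. The difference quotients of $h(\cdot,e)$ lie in $[1,\kappa]$. Thus

$$w^*=\kappa\rho(\Delta-\zeta)+a$$

for some $\rho\in[1/\kappa,1]$ and $|a|\le C\epsilon_k$. Convexity of the square gives

$$\begin{aligned}(\kappa\Delta-w^*)^2&=\kappa^2\Big[(1-\rho)\Delta+\rho\Big(\zeta-\frac a{\kappa\rho}\Big)\Big]^2\\&\le(\kappa^2-\kappa)\Delta^2+2\kappa^2\zeta^2+2\kappa a^2.\end{aligned}$$

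Since $w^*$ is $\mathcal F_t$-measurable and $z=\kappa(\Delta+\xi)$,

$$\mathbb E[2zw^*-w^{*2}\mid\mathcal F_t]=\kappa^2\Delta^2-(\kappa\Delta-w^*)^2.$$

Sum over clients and slots. ∎

## Appendix B: Proof of Lemma 3

We use the Brascamp–Lieb inequality [27]: under a density proportional to $e^{-U}$ with $\nabla^2U\succeq\alpha I$, a linear functional of norm $a$ has variance at most $a^2/\alpha$. Linear tilting leaves the Hessian unchanged. Integrating the second derivative of the log-Laplace transform therefore gives, for such a functional $F$,

$$\log\mathbb Ee^{F}\le\mathbb EF+a^2/(2\alpha).\tag{11}$$

Define $Z_0=1$ and

$$Z_t=\int\exp\Big(\eta\sum_{s\le t}\big(2z_s^\top w_s(\Phi)-\|w_s(\Phi)\|^2\big)\Big)\,d\pi_0(\Phi).$$

*Upper bound.* We have $Z_t/Z_{t-1}=\int e^{\eta(2z_t^\top w_t-\|w_t\|^2)}d\pi_{t-1}$. Assumption 1 and the choice of $\eta$ give

$$\mathbb E[e^{2\eta\kappa\xi_t^\top w}\mid\mathcal F_t]\le e^{\eta\|w\|^2}.$$

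Apply Jensen's inequality, and then (11) in the norm $\|\cdot\|_*$ with $\alpha=2\eta\lambda$. By (9),

$$\begin{aligned}\frac1\eta\mathbb E\Big[\log\frac{Z_t}{Z_{t-1}}\,\Big|\,\mathcal F_t\Big]&\le\frac1\eta\log\int e^{2\eta\kappa\Delta_t^\top w_t}d\pi_{t-1}\\&\le2\kappa\Delta_t^\top w_t(\bar\Phi_t)+\frac{2\kappa^2}\lambda\|\Delta_t\|^2.\end{aligned}$$

This step handles all $K$ simultaneous forecasts without losing a factor $K$. Put $\delta_t=\|\hat\Phi_t-\bar\Phi_t\|_*$. By (6) and (9),

$$2\kappa\Delta_t^\top w_t(\bar\Phi_t)\le2\sqrt2\,\kappa\|\Delta_t\|\delta_t\le\frac{2\kappa^2}\lambda\|\Delta_t\|^2+\lambda\delta_t^2.$$

Summing and using (8), we obtain

$$\eta^{-1}\mathbb E\log Z_T\le\frac{4\kappa^2}\lambda\mathcal E+\lambda\le\frac\kappa2\mathcal E+\lambda.\tag{12}$$

*Lower bound.* Fix the entire sample path. For any probability measure $\nu$ with mean $\Phi^*$, the Gibbs variational inequality gives

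$$\frac{\log Z_T}\eta\ge\sum_t\big(2z_t^\top w_t^*-\|w_t^*\|^2\big)-\sum_{k,t}\mathrm{Var}_\nu(w_{k,t})-\frac{\mathrm{KL}(\nu\|\pi_0)}\eta.\tag{13}$$

The measure $\pi_0$ is a product of symmetric laws. We choose $\nu$ as a product too.

The coordinates of $\omega$ are Gaussian under $\pi_0$, with variance $1/(2\eta\lambda K)$. The non-burst coordinates of $\theta_k$ are Gaussian with variance $1/(2\eta\lambda)$. For each of these, divide the variance by $T$ and center at the value in $\Phi^*$. Its divergence is at most $\frac12\log T$ plus its contribution to $\eta\lambda\|\Phi^*\|_*^2$.

For a burst coordinate, translate its law by $\theta^*_{k,j}$. Concavity and subadditivity of $s\mapsto s^{p/2}$ give

$$\tfrac12\big(\varphi(u+a)+\varphi(u-a)\big)\le(1+u^2+a^2)^{p/2}-1\le\varphi(u)+|a|^p.$$

By symmetry, its divergence is at most $\eta\lambda\theta_{k,j}^{*2}+|\theta_{k,j}^*/\epsilon_k|^p$. In particular, unused burst coordinates contribute no divergence.

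Under $\pi_0$, the variable $u=\theta_{k,j}/\epsilon_k$ has density proportional to $e^{-\sqrt{1+u^2}}$ times a nonincreasing function of $|u|$. That factor can only lower the second moment. Since $|u|\le\sqrt{1+u^2}\le1+|u|$, we get $\mathbb Eu^2\le2\exp(1)<6$. Using $\|\psi_{k,t}\|\le1$ and $\sum_k\|x_{k,t}\|^2\le Kd$,

$$\sum_{k,t}\mathrm{Var}_\nu(w_{k,t})\le\frac{d+K}{2\eta\lambda}+6\sum_kr_k.$$

Insert these estimates in (13), take expectations, and compare with (12). As $K\le\sum_km_k$, the result is $\mathcal G\le\frac\kappa2\mathcal E+\mathcal C$. ∎

## Appendix C: Proof of Lemma 4

*Eliminating the private parameters.* Let $P_t(\omega)=\min_{\theta_1,\dots,\theta_K}Q_t$. This is a quadratic function, and we write $2S_t$ for its Hessian.

Before slot $t$, the minimizer for client $k$ is $A_k^{-1}(D_k\omega-q_k)$. At this minimizer, the new residual is

$$z_{k,t}-w_{k,t}=\sqrt{1+\gamma_{k,t}}\,\big(\tau_{k,t}-u_{k,t}^\top(\omega-\bar\omega)\big).$$

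The identity $\min_v\{v^\top Av+(a+v^\top\psi)^2\}=a^2/(1+\psi^\top A^{-1}\psi)$ now yields

$$P_t(\omega)=P_{t-1}(\omega)+\sum_k\big(\tau_{k,t}-u_{k,t}^\top(\omega-\bar\omega)\big)^2.\tag{14}$$

By induction, each synchronization sets $\bar S=S_t$ and makes $\bar\omega$ the minimizer of $P_t$.

*Growth within an epoch.* For $\delta\in\mathbb R^d$, put $\Phi_\delta=(\delta,(A_k^{-1}D_k\delta)_k)$, using the matrices before slot $t$. The homogeneous quadratic part of $Q_{t-1}$ equals $\delta^\top S_{t-1}\delta$ at $\Phi_\delta$, and it is at least $\lambda\|\Phi_\delta\|_*^2$. By (9),

$$\sum_k(u_{k,t}^\top\delta)^2\le\|w_t(\Phi_\delta)\|^2\le\frac2\lambda\,\delta^\top S_{t-1}\delta.$$

Thus $S_t\preceq(1+2/\lambda)S_{t-1}$.

Before the last slot of an epoch, the counters have not triggered, so $\sum_k\ell_k<2/\lambda$. Let $X$ be the matrix whose rows are all the $u_{k,t}^\top$ of the epoch. Since $(1+2/\lambda)^2\le1+5/\lambda$, we obtain

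$$X^\top X\preceq\frac5\lambda\bar S.\tag{15}$$

This also holds for a final unfinished epoch.

*Counting rounds.* Setting all $\theta_k=0$ in the homogeneous part of $Q_T$ shows that $S_T\preceq(\lambda+T)KI$. Apply $a\le2\log(1+a)$, valid on $[0,1]$, to the eigenvalues of $\bar S^{-1/2}X^\top X\bar S^{-1/2}$. Telescoping over epochs gives

$$\sum_{k,t}u_{k,t}^\top\bar S^{-1}u_{k,t}\le2\log\frac{\det S_T}{\det S_0}\le2d\log(1+T),\tag{16}$$

where $\bar S$ is the matrix in force in slot $t$. Each completed epoch contributes at least $1/\lambda$. Hence there are at most $2\lambda d\log(1+T)$ rounds.

Similarly, $\gamma_{k,t}\le1/\lambda$, and each slot multiplies $\det A_k$ by $1+\gamma_{k,t}$. The initial $A_k$ is diagonal. Apply Hadamard's inequality to the final matrix, and use $\log(1+a)\le a$ on the burst coordinates. This gives

$$\sum_t\gamma_{k,t}\le2m_k\log(1+T)+2\eta r_k.\tag{17}$$

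*The cost of an outdated shared parameter.* Let $\tau$ be the vector of all $\tau_{k,t}$ in an epoch. By (14), the minimum of the objective increases during that epoch by

$$\min_\delta\{\delta^\top\bar S\delta+\|\tau-X\delta\|^2\}\ge\|\tau\|^2-\|X^\top\tau\|_{\bar S^{-1}}^2.$$

Split $\tau=\tau'+\tau''$ entrywise, where

$$\tau'=\frac{\kappa\Delta-\hat w}{\sqrt{1+\gamma}},\qquad \tau''=\frac{\kappa\xi}{\sqrt{1+\gamma}}.$$

By (15),

$$\|X^\top\tau\|_{\bar S^{-1}}^2\le\frac{10}\lambda\|\tau'\|^2+2\|X^\top\tau''\|_{\bar S^{-1}}^2.$$

All these quantities are integrable, because $\hat w$ is a linear combination of earlier labels with bounded coefficients.

Now sum over epochs and take expectations. The variables $u_{k,t}$, $\gamma_{k,t}$, $\tau'_{k,t}$, the current $\bar S$, and the starting time of the current epoch are $\mathcal F_t$-measurable. Hence the products $\tau'_{k,t}\tau''_{k,t}$ have mean zero, as do the cross terms between different slots in $\|X^\top\tau''\|^2_{\bar S^{-1}}$. Assumption 1 implies $\mathrm{Cov}(\xi_t\mid\mathcal F_t)\preceq\sigma^2I$, so

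$$\mathbb E\sum_{\text{epochs}}\|X^\top\tau''\|_{\bar S^{-1}}^2\le\kappa^2\sigma^2\,\mathbb E\sum_{k,t}u_{k,t}^\top\bar S^{-1}u_{k,t}.$$

By (6), $\tau'^2\ge(1-1/\lambda)\kappa^2\Delta^2$. Also $\tau''^2\ge(1-\gamma)\kappa^2\xi^2$. Since $\min Q_0=0$ and $\mathbb E\sum_t\|z_t\|^2=\kappa^2(\mathcal E+\mathbb E\sum_t\|\xi_t\|^2)$, inequalities (16) and (17) give

$$\mathbb E\min Q_T\ge\mathbb E\sum_t\|z_t\|^2-\frac{11\kappa^2}\lambda\mathcal E-\frac2\eta\Big(d+\sum_km_k\Big)\log(1+T)-\sum_kr_k.$$

On the other hand,

$$\mathbb E\min Q_T\le\mathbb EQ_T(\Phi^*)=\mathbb EQ_0(\Phi^*)+\mathbb E\sum_t\|z_t\|^2-\mathcal G.$$

For $p=2$, $\mathbb EQ_0(\Phi^*)$ is the first term of $\mathcal C$. Since $11\kappa^2/\lambda=\kappa/2$, the claim follows. ∎

## Appendix D: Proofs of Theorems 2 and 3

All instances use independent $N(0,\sigma^2)$ noise and independent uniform signs. A lower bound on the average error yields the same bound for some fixed choice of signs.

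We use one elementary fact. Suppose a sign affects at most $N$ observations, whose mean is a known midpoint plus or minus $a$, with $Na^2\le1$. The likelihood ratio test shows that every guess of the sign is wrong with probability at least $c_0$. A forecast on the wrong side of the midpoint costs at least $a^2$. Each forecast of this mean therefore has expected squared error at least $c_0a^2$.

*Proof of Theorem 2, local term:* Take $\omega^*$ to be the first coordinate vector. Fix a client and drop its index. Put

$$J=\lfloor\epsilon^{-1/\beta}\rfloor,\qquad N=\lfloor\epsilon^{-2}\rfloor,\qquad n=J^2N.$$

Then $\epsilon^{-2-b}/8\le n\le\epsilon^{-2-b}\le T$. If the first term of (4) attains the maximum, use one time block of length $n$. Otherwise use $\lfloor T/n\rfloor$ such blocks. In both cases the blocks cover at least $T/8$ slots. Keep the last combiner and input in any remaining slots.

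Let $\chi$ be a smooth function with values in $[0,1]$, supported inside the unit square and equal to one on $[1/4,3/4]^2$. In each block, draw fresh signs $s_j$ and set

$$h(v,e)=\tfrac32\big(v-\tfrac12\big)+c_1\epsilon\sum_{j\in\{0,\dots,J-1\}^2}s_j\,\chi\big(J(v,e)-j\big).$$

For $\beta=\infty$, take $J=1$ and $\chi\equiv1$. For finite $\beta$ we have $\epsilon J^\beta\le1$. Thus a small enough $c_1\le1/16$ keeps the slope in $v$ within $[1,2]$ and the Hölder norm at most $2$.

With one block, the variation is zero. In the other case there are at most $8T\epsilon^{2+b}=8V\epsilon^{-p}$ blocks, so the variation is at most $8V(2c_1)^p\le V$.

In each block, visit each cell center $(v_j,e_j)$ for $N$ slots, presenting $e=e_j$ and $x=\frac32(v_j-\frac12)\omega^*$. Assumption 2 holds. Since $\frac23c_1\epsilon\le1/(4J)$, the mean is exactly $v_j-\frac23c_1\epsilon s_j$. Each covered slot therefore costs at least $c\epsilon^2$. Summing over slots and clients gives $c\sum_kr_k$.

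*Shared term:* If $d\le K$, then $d\le\sum_kr_k$ and we are done. Otherwise put $J=\lfloor d/K\rfloor\le\sqrt T$ and assign $J$ separate coordinates to each client. On these coordinates let $\omega^*_j=\pm1/(2\sqrt{KJ})$, and set the others to zero. Take $h(v,e)=v-\frac12$.

Each client sees $\sqrt K$ times each of its coordinate vectors for $J$ slots, and zero afterwards. Assumption 2 holds because different clients use different coordinates. The means are $\frac12\pm1/(2\sqrt J)$, so the error is at least $c_0KJ/4\ge c_0d/8$. The worse of the two instances gives the theorem. ∎

*Proof of Theorem 3:* Take $h(v,e)=v-\frac12$ and $\omega_j^*=\pm1/(2\sqrt d)$. Use $d$ phases of $d$ slots, followed by zero inputs. In phase $j$, every client sees the $j$th coordinate vector.

Fix a client, and consider the forecasts it would issue in phase $j$ if the server stayed silent throughout that phase. They depend on $\omega_j^*$ only through the client's own observations in the phase. The side of $\frac12$ on which most of them lie is therefore a guess of the sign, and it is wrong with probability at least $c_0$. On that event, their total error is at least $(d/2)/(4d)=1/8$.

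These are the actual forecasts unless the server transmits during the phase. If it does so with probability $a_j$, the client's expected error in the phase is at least $(c_0-a_j)/8$. Sum over clients and phases, and use $\sum_ja_j\le R$. ∎
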